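# Pure Equilibria in Multidimensional Congestion Games: A Dichotomy and a Classification for Singleton Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the existence of pure-strategy Nash equilibria (PSNE) in multidimensional congestion games built from a fixed set of demand vectors and a fixed set of cost functions. Each resource may rescale its cost function by a positive factor and shift it by a constant. We first prove a dichotomy: for every such class, either all games have a PSNE or deciding existence is NP-hard. The same dichotomy holds for singleton games, in which each player picks one resource from her own list. We then locate the boundary for singleton and matroid games, assuming that the class contains at least one strictly monotone cost function, or satisfies a weaker condition that we define. A PSNE is guaranteed exactly when one of three conditions holds: there is a weighted potential, every asymmetric interaction between two players is harmful, or every asymmetric interaction is beneficial. For continuous costs and arbitrary positive demands, no extra assumption is needed. There, a PSNE is guaranteed exactly when the costs are all nondecreasing, all nonincreasing, or all affine or all exponential in one common linear form with coefficients of one sign. The singleton classifications are new even in dimension one.

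## 1 INTRODUCTION

In a congestion game, players choose sets of resources and pay for each chosen resource according to its load. When all players contribute equally to the load, a pure-strategy Nash equilibrium (PSNE) always exists [Rosenthal, 1973]. When they have different weights, it may not [Libman and Orda, 1997, Fotakis et al., 2005], and deciding existence is strongly NP-complete [Dunkel and Schulz, 2008]. In a $k$-dimensional congestion game ($k$-DCG), the weights are vectors.

Irfan, Chan, and Soundy [2024] organize the computational study of $k$-DCGs around a fork. If the cost functions guarantee a PSNE, they run learning dynamics. Otherwise, they search with a constraint satisfaction algorithm, and they justify the search by NP-hardness results for specially built cost functions. Previous work explains this fork only in part.

For arbitrary strategy sets, Harks and Klimm [2012] showed that the only continuous costs guaranteeing a PSNE are affine or exponential. Klimm and Schütz [2022] extended this to $k$ dimensions. These theorems let the demands range over a continuum, so they do not cover integer demands, binary demands, or finitely many player types. Gopalakrishnan et al. [2014] proved a general result for cost-sharing games: a guaranteed PSNE forces a generalized weighted Shapley value, and hence a potential.

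For singleton strategies, weighted potentials are not the only source of equilibria. A lexicographic argument works for all nondecreasing costs [Fotakis et al., 2002, Even-Dar et al., 2003], and it extends to matroids and to set functions [Ackermann et al., 2009, Takazawa, 2024]. Its mirror image works for nonincreasing costs (cf. Rozenfeld and Tennenholtz [2006]). The characterizations above rely on non-singleton counterexamples, as Siialov et al. [2026] note when studying a model with resource-dependent weights. We know of no characterization for singleton games, even in dimension one with some increasing and some decreasing costs.

This leaves two questions. *Does every failure of the existence guarantee bring NP-hardness with it? Which costs guarantee a PSNE when each player picks a single resource?*

### Our Contributions

We fix a *language*, that is, a set of demands and a set of cost functions, as in dichotomy theorems for constraint satisfaction [Schaefer, 1978]. A resource may use any cost $ac+b$ with $c$ in the language and $a>0$. Table 1 lists our results.

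**Table 1:** Main results. INC, DEC, POT, and blocks are defined in Section 2. In every row, deciding existence is NP-hard whenever a PSNE is not guaranteed (Theorem 7).

| Strategies | Assumption on the language | A PSNE is guaranteed if and only if | Theorem |
|---|---|---|---|
| Arbitrary | None | Every block satisfies POT | 11 |
| Singleton | None | (Dichotomy only) | 7 |
| Singleton or matroid | Contains a responsive monotone function, e.g., a strictly increasing one | INC, DEC, or POT holds | 14 |
| Singleton or matroid | Continuous costs, all positive demand vectors | Costs are all nondecreasing, all nonincreasing, or of a common affine or exponential form | 18 |

The first question has a positive answer for every language, both for arbitrary and for singleton strategies (Section 3). Christodoulou et al. [2023], building on Skopalik and Vöcking [2008], turned counterexamples into NP-hardness for polynomial costs by attaching a circuit with non-singleton strategies. We follow that plan, but we must build the logic from an unknown language and from players who use one resource.

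Our main result is the singleton classification (Section 6). Besides weighted potentials, there are exactly two families. They enlarge the nondecreasing and the nonincreasing costs by allowing arbitrary symmetric interactions, and Section 4 gives potentials for them. The main difficulty is to show that nothing else works. For example, with demands $1$ and $2$, the costs $x$ and $-x$ together guarantee a PSNE. The costs $x$ and $1/x$ together make existence NP-hard, although each guarantees a PSNE in singleton games on its own.

For arbitrary strategies, the existence criterion is essentially that of Gopalakrishnan et al. [2014], specialized to our setting. We give a short proof and derive a complete complexity classification for finite languages (Section 5).

## 2 PRELIMINARIES

A $k$-DCG has finitely many players and resources. Player $i$ has a demand $d_i\in\mathbb R^k_{\ge0}$ and a set $S_i$ of strategies, each a nonempty set of resources. In a profile $s$, the load $x_r(s)$ of resource $r$ is the sum of the demands of its users, and player $i$ pays $\sum_{r\in s_i}c_r(x_r(s))$. A PSNE is a profile in which no player can lower her cost by changing her own strategy. A game has the *finite improvement property* (FIP) if every sequence of such improving moves is finite [Monderer and Shapley, 1996].

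In a *singleton game*, every strategy is a single resource, and different players may have different strategy sets. In a *matroid game*, each $S_i$ is the set of bases of a matroid. A player is *static* if she has only one strategy, and *active* otherwise.

**Definition 1.** *A language is a pair $\Gamma=(D,\mathcal C)$ of nonempty sets. Here $D\subseteq\mathbb R^k_{\ge0}$, and $\mathcal C$ consists of real functions on the set $L$ of finite sums of elements of $D$, including $0$. A $\Gamma$-game is a $k$-DCG with demands in $D$ in which each resource cost has the form $ac+b$, with $c\in\mathcal C$, $a\in\mathbb Q_{>0}$, and $b\in\mathbb Q$.*

Our existence results also hold for real $a>0$ and $b$. In a singleton game, adding one constant to all costs changes nothing, so negative costs are not essential there.

We use two simple devices. Static players can put any *background* load $x\in L$ on a resource. A *private* resource is available to one player only, and its cost to her can be set arbitrarily close to any real number.

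**Definition 2.** *An encounter is a tuple $(c,x,d,e)$ with $c\in\mathcal C$, $x\in L$, sender $d\in D$, and receiver $e\in D$. Its effects are*
$$u=c(x+d+e)-c(x+d),\qquad v=c(x+d+e)-c(x+e).$$
*It is opposed if $uv<0$. Its reversal is $(c,x,e,d)$.*

Thus $u$ is what the receiver does to the sender's cost, and $v$ is what the sender does to the receiver's cost. Reversal swaps them. An encounter is *in* $K\subseteq D$ if $d,e\in K$, whatever its background.

**Definition 3.** *A set $K\subseteq D$ satisfies*

- **INC** *if every encounter in $K$ has $u=v$ or $u,v\ge0$;*
- **DEC** *if every encounter in $K$ has $u=v$ or $u,v\le0$;*
- **POT** *if there are weights $\lambda_d>0$, for $d\in K$, such that every encounter in $K$ has $\lambda_du=\lambda_ev$.*

The *influence digraph* has vertex set $D$ and an arc $d\to e$ whenever some encounter $(c,x,d,e)$ has $v\ne0$. Loops are allowed. Its strongly connected components are the *blocks*. If there is no arc $d\to e$, then players with demand $d$ never affect the costs of players with demand $e$.

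### Relays

Our negative results use game fragments that carry one bit from one player to another.

**Definition 4.** *Let $d,e\in D$, and let $I,J$ be bounded intervals. A relay from $(d,I)$ to $(e,J)$ consists of resources, internal players who use only these resources, and two further players. The source has demand $d$ and can use exactly one of these resources, her outlet. The target has demand $e$ and can use exactly one of them, her inlet. Each of the two is present or absent according to whether she uses that resource. We require the following.*

1. *In every profile in which the source is present, the cost of her outlet lies in $I$.*
2. *For each state of the source, the internal players have a unique equilibrium, and it is the same for both states of the target.*
3. *At this equilibrium, the cost that the target would pay at her inlet is strictly below $J$ (cheap) for one state of the source, and strictly above $J$ (expensive) for the other.*

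*The relay is positive if the presence of the source makes the inlet expensive, and negative otherwise.*

We speak of a relay from $d$ to $e$ when the intervals do not matter. Internal players have singleton strategies, with one exception in the proof of Theorem 7. In all our relays, the strategies of an internal player have equal size.

**Lemma 5.** *(a) An encounter $(c,x,d,e)$ with $v\ne0$ gives a relay from $d$ to $e$ with the sign of $v$.*

*(b) Relays from $(d,I)$ to $(e,J)$ and from $(e,J)$ to $(e',J')$ compose into a relay from $(d,I)$ to $(e',J')$. Their signs multiply.*

*(c) A relay can be rescaled so that $I$ is any prescribed nonempty open interval. Alternatively, it can be rescaled so that $J$ is any prescribed bounded interval.*

*Proof.* (a) Take one resource with cost $c$ and background $x$, serving as both outlet and inlet.

(b) Identify the first target with the second source. This *junction* player chooses between her inlet and her outlet. The state of the first source determines the internal equilibrium of the first relay, regardless of the junction. The junction's outlet always costs a value in $J$, so she takes it exactly when her inlet is expensive. Her choice then determines the internal equilibrium of the second relay.

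(c) Apply one map $y\mapsto ay+b$, with rational $a>0$ and $b$, to all resource costs. This preserves internal equilibria. A small $a$ gives the first statement, and a large $a$ gives the second. $\square$

By rescaling from the last arc backwards, we obtain a relay along every nonempty walk in the influence digraph.

## 3 COMPUTATIONAL COMPLEXITY

We need a player who is stable in either of two positions. The next lemma supplies her resources.

**Lemma 6.** *If $(c,x,d,e)$ has $v\ne0$, then some encounter with receiver $e$ and $v\ne0$ either has sender $e$, and hence $u=v$, or has sender $d$ and $u=0$.*

*Proof.* If $c(y+2e)\ne c(y+e)$ for $y=x$ or $y=x+d$, take $(c,y,e,e)$. Otherwise, $(c,x+e,d,e)$ has
$$u=c(x+d+2e)-c(x+d+e)=0$$
and
$$v=c(x+d+2e)-c(x+2e)=c(x+d+e)-c(x+e)\ne0.\qquad\square$$

The next proof uses Theorem 8, whose proof is independent of this section.

**Theorem 7.** *Let $\Gamma$ be any language. Either every $\Gamma$-game has a PSNE, or deciding whether a $\Gamma$-game has one is NP-hard. The same dichotomy holds for singleton $\Gamma$-games. In both cases, hardness holds with all demands and resource costs taken from a fixed finite list.*

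*Proof.* Fix one of the two models. Let $G$ be a game without a PSNE that has as few active players as possible.

*Step 1: One block.* Among the blocks containing demands of active players, choose a block $K$ that receives no arc from the others. Suppose some active player has her demand outside $K$. Make all such players static. By minimality, the remaining active players have an equilibrium. Now fix those at this equilibrium and release the former players, who also have an equilibrium by minimality. The players with demands in $K$ are unaffected, so we obtain a PSNE of $G$, a contradiction.

Hence all active demands lie in $K$. Fix an active player $p$. By minimality, the game $G-p$ obtained by deleting her has a PSNE.

*Step 2: Negative relays.* By Theorem 8, $K$ fails POT, so it contains an arc. There are therefore relays between any two demands in $K$, equal or not.

In the singleton model, $K$ also fails INC. So some encounter in $K$ has $v<0$, possibly after reversal, and it gives a negative relay.

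In the general model, take relays along two consecutive arcs in $K$. Scale them so that the first goes to $(-1,1)$ and the second comes from $(-1,1)$. We can join them as in Lemma 5(b). We can instead give the junction the strategy {inlet, outlet} and a strategy consisting of two private resources with total cost sufficiently close to $0$. She then uses her outlet exactly when her inlet is cheap. The two joins have opposite signs, so one is negative.

In either model, we have a negative relay $\omega$ from some $d\in K$ to some $e\in K$. There is also a negative relay from $e$ to $d$. Indeed, take any relay $\sigma$ from $e$ to $d$, and if it is positive, use $\sigma$, $\omega$, $\sigma$ in series.

*Step 3: A formula.* Let $\varphi$ be a CNF formula in which every variable occurs with both signs. Introduce a variable $z_o$ for each occurrence $o$ of a literal. For a variable $y$ of $\varphi$, let $O_y^+$ and $O_y^-$ be its positive and negative occurrences. Put
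$$\psi=\bigwedge_{\text{clauses }C}\ \bigvee_{o\in C}z_o\ \wedge\ \bigwedge_y\Big(\bigwedge_{o\in O_y^+}\neg z_o\ \vee\bigwedge_{o\in O_y^-}\neg z_o\Big).$$
The formula $\psi$ asks for a set of occurrences that meets every clause and contains no complementary pair. So it is satisfiable exactly when $\varphi$ is. Each of $z_o$ and $\neg z_o$ appears once. (Hardness of such read-twice formulas is classical; see Hunt and Stearns [1990].)

Since $\psi$ is an AND of ORs of conjunctions of literals, it is computed by a tree with three layers of NOR gates. Each bottom gate reads the negations of the literals in one conjunction.

*Step 4: The game.* Take a relay $\rho$ from $d$ to the demand of $p$, scaled so that its interval $J$ contains every cost that $p$ can incur in $G$. Give $p$ its inlet as an additional strategy. If $\rho$ is positive, add a one-input NOR gate on top of the tree.

Each gate is a player who chooses among one outlet and one inlet per input. The top gate has demand $d$ and is the source of $\rho$. Demands alternate between $d$ and $e$ down the layers. Each gate below the top is joined to its parent by a negative relay. We scale these relays from the top down, so that the interval $J$ of each relay contains all costs of its target's outlet.

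A gate then uses her outlet exactly when all her inlets are expensive. Above the bottom layer, this happens exactly when none of her children uses its outlet. So the gates compute NOR.

For the variables, apply Lemma 6 to an arc in $K$. This gives an encounter $Q$ in $K$ with $v\ne0$ and $uv\ge0$. Follow its one-resource relay by a relay to the demand of the bottom layer, and scale the result in the same way. For each $z_o$, create a player who chooses between the outlets of two identical copies of this composite relay. Exactly one of the two inlets is then cheap. Label them $z_o$ and $\neg z_o$, read "cheap" as "true," and attach them to the bottom gates that read these literals.

A variable player is stable in both positions once the relays are at their internal equilibria. To see this, consider the junction who shares the first resource of each copy with her.

- If $Q$ has $v>0$, that junction is present only in the copy that the variable player does not use. Switching changes the variable player's cost by a positive multiple of $u\ge0$.
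- If $Q$ has $v<0$, that junction is present only in the copy that she uses. Switching changes her cost by a positive multiple of $-u\ge0$.

*Step 5: Correctness.* In any PSNE, the variable players define an assignment, and the inlet of $p$ is cheap exactly when this assignment satisfies $\psi$. If it were expensive, $p$ would play inside $G$ and we would obtain a PSNE of $G$. So a PSNE yields a satisfying assignment.

Conversely, place the variable players according to a satisfying assignment. Put the relays at their internal equilibria and the gates at best responses, from the bottom up. Put $p$ on her cheap inlet, and put the other players of $G$ at a PSNE of $G-p$. This profile is a PSNE.

There are at most four layers, and all relays entering one layer are identical. The construction therefore has linear size and uses a fixed finite list of demands and costs. It is a singleton game in the singleton model. $\square$

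The problem is in NP, and hence NP-complete in the hard case, whenever players' costs can be compared in polynomial time.

## 4 LEARNING DYNAMICS

We now give a potential for each condition in Definition 3. The first is the usual weighted potential [Hart and Mas-Colell, 1989, Monderer and Shapley, 1996]. The other two replace the usual sorted vector of costs, whose analysis requires monotone costs.

**Theorem 8.** *Consider a $\Gamma$-game and the blocks that contain demands of its active players.*

*(a) If each of these blocks satisfies POT, the game has the FIP.*

*(b) If each satisfies INC, DEC, or POT, then every sequence of improving moves that exchange one resource for another is finite. In particular, a singleton game has the FIP and a matroid game has a PSNE.*

*Proof.* Order these blocks so that no arc goes from a later block to an earlier one. In an infinite sequence of moves, let $K$ be the first block whose players move infinitely often. Eventually the players of earlier blocks stop moving, and those of later blocks never affect $K$. So it suffices to consider the active players of $K$ with a fixed background. Write $C_r(S)$ for the cost of $r$ when the set $S$ of these players uses it. Given an ordering of $S$, let $S^j$ be its first $j$ players.

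*POT.* Let $\lambda_i$ be the weight of player $i$'s demand. For an ordering $i_1,i_2,\dots$ of $S$, put
$$\Phi_r(S)=\sum_j\lambda_{i_j}C_r(S^j).$$
The identity $\lambda_du=\lambda_ev$ says exactly that swapping two adjacent players preserves this sum. So $\Phi_r(S)$ does not depend on the ordering, and $\Phi_r(S\cup\{i\})-\Phi_r(S)=\lambda_iC_r(S\cup\{i\})$ for $i\notin S$. Every improving move therefore decreases $\sum_r\Phi_r$.

*INC.* For a threshold $\theta$, let $h_r^\theta(S)$ be the largest $j\ge1$ with $C_r(S^j)\ge\theta$, or $0$ if there is none. We claim that it does not depend on the ordering.

Swapping the players in positions $j$ and $j+1$ changes only $S^j$. If $C_r(S^{j+1})\ge\theta$, this cannot matter. Otherwise, suppose one of the two versions of $S^j$ has cost at least $\theta$. Then the encounter between the two swapped players has a negative effect. By INC it has $u=v$, so both versions have the same cost. This proves the claim.

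Ordering a new player $i$ last gives
$$h_r^\theta(S\cup\{i\})=\begin{cases}h_r^\theta(S)&\text{if }C_r(S\cup\{i\})<\theta,\\ |S|+1>h_r^\theta(S)&\text{otherwise.}\end{cases}$$
Suppose a player exchanges a resource of cost $A$ for one of cost $B<A$. Then $\sum_rh_r^\theta$ is unchanged for $\theta>A$ and decreases for $\theta=A$. Only finitely many costs occur in the game. The vector of these sums, indexed by those costs in decreasing order, therefore decreases lexicographically.

*DEC.* Define $h_r^\theta$ with $\le\theta$ in place of $\ge\theta$. It is independent of the ordering by the same argument. The exchange leaves $\sum_rh_r^\theta$ unchanged for $\theta<B$ and increases it for $\theta=B$. The vector of sums, indexed in increasing order, increases lexicographically.

Finally, a matroid base that does not have minimum cost can be improved by a single exchange. $\square$

For example, INC allows a game to mix nondecreasing costs with arbitrary functions of the number of users, provided that the load determines that number.

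With discrete demands, POT goes well beyond affine and exponential functions with a positive base. Let $D$ consist of the $k$ unit vectors, with any weights $\lambda_d>0$. Let $H_j(x)$ be the complete homogeneous symmetric polynomial of degree $j$ in the weights of the users. The identity $H_j(x+d)-H_j(x)=\lambda_dH_{j-1}(x+d)$ shows that all the $H_j$ together satisfy POT. Up to scaling, these are the functions in the $\Psi$-games of Caragiannis et al. [2015]. On the positive integers, the non-monotone cost $(-2)^x$ satisfies POT with $\lambda_d=1-(-2)^{-d}$.

## 5 ARBITRARY STRATEGIES

We begin with two lemmas that we also use for singleton games.

**Lemma 9.** *If $\Gamma$ has an opposed encounter, some singleton $\Gamma$-game has no PSNE.*

*Proof.* After reversal, assume $u>0>v$. The sender and the receiver can both use a resource with cost $c$ and background $x$. Give each a private alternative whose cost lies strictly between her two possible costs on the shared resource. The sender wants the shared resource exactly when the receiver is absent. The receiver wants it exactly when the sender is present. $\square$

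A *step* from $d$ to $e$ is an encounter $(c,x,d,e)$ with $v\ne0$ and $uv\ge0$, together with a *gain* $g>0$ such that $g|u|\le|v|$. The gain of a walk of steps is the product of their gains.

**Lemma 10.** *Let $\mathcal Q$ be a set of non-opposed encounters in $K$ that is closed under reversal and whose steps strongly connect $K$. Then some closed walk of steps from $\mathcal Q$ has gain greater than $1$, or there are weights $\lambda_d>0$ with $\lambda_du=\lambda_ev$ throughout $\mathcal Q$.*

*Proof.* An encounter with $u=0\ne v$ allows every gain, so it lies on a closed walk of gain greater than $1$. If there is no such encounter, then each encounter has $u=v=0$ or $uv>0$. In the latter case it gives a step of gain $v/u$ and a reverse step of gain $u/v$.

If no closed walk of these steps has gain greater than $1$, reversal shows that all have gain exactly $1$. Fix $d_0\in K$, and let $1/\lambda_e$ be the gain of any walk of these steps from $d_0$ to $e$. Then $\lambda_d/\lambda_e=v/u$ on every such step. $\square$

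**Theorem 11.** *Every $\Gamma$-game has a PSNE if and only if every block satisfies POT.*

*Proof.* Sufficiency is Theorem 8. Suppose a block fails POT. By Lemma 9, we may assume that no encounter is opposed. Lemma 10 gives a closed walk of steps $Q_0,\dots,Q_{n-1}$ with gains $g_j$ and total gain $\gamma>1$. By repeating it, we may assume $n\ge3$.

Put $\ell_0=1$ and $\ell_{j+1}=\ell_jg_j\gamma^{-1/n}$, so that $\ell_n=\ell_0$. Let resource $r_j$ have the background and cost function of $Q_j$, scaled by a rational $a_j$ with
$$\ell_{j+1}<a_j|v_j|<\ell_jg_j.$$
Player $j$, with indices modulo $n$, has the demand of the sender of $Q_j$ and can use $r_{j-1}$ and $r_j$. Her predecessor changes her cost on $r_{j-1}$ by more than $\ell_j$. Her successor changes her cost on $r_j$ by $a_j|u_j|<\ell_j$.

Give her a private resource $r'$, and either the strategies $\{r_{j-1}\},\{r_j,r'\}$ or the strategies $\{r_{j-1},r_j\},\{r'\}$. For a suitable cost of $r'$, her unique best response depends only on her predecessor. With the first pair, she uses $r_j$ exactly when $r_{j-1}$ has its higher cost. With the second, she uses $r_j$ exactly when $r_{j-1}$ has its lower cost. Choose the pairs so that an odd number of players do the opposite of their predecessors. Then there is no PSNE. $\square$

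**Corollary 12.** *Let $D$ and $\mathcal C$ be finite, with rational demands and with rational cost values computable in polynomial time. For $\Gamma$-games with explicitly listed strategies, exactly one of the following cases applies.*

1. *The influence digraph has no cycle or loop. A PSNE always exists and can be found in polynomial time.*
2. *It has a cycle or loop, and every block satisfies POT. A PSNE always exists, and finding one is PLS-complete.*
3. *Some block fails POT. Deciding whether a PSNE exists is NP-complete.*

*Proof.* In case 1, let the players best respond once, in topological order. Case 3 follows from Theorems 7 and 11.

In case 2, the weights can be chosen rational, and a game has only polynomially many possible loads. The potentials of the blocks can thus be combined lexicographically into one integer of polynomial length. This gives membership in PLS.

For hardness, apply Lemma 6 to an arc inside a block. POT excludes $u=0\ne v$, so there is an encounter $(c,x,e,e)$ with $u=v\ne0$. We use the standard reduction from local Max-Cut [Schäffer and Yannakakis, 1991]. Each vertex is a player with demand $e$ and one strategy for each side of the cut. An edge of weight $w$ has two resources with cost $wc$ and background $x$, and each endpoint uses one of them according to her side. Arrange that the endpoints meet exactly when the edge is uncut if $u>0$, and exactly when it is cut if $u<0$. A player's cost is then a constant minus $|u|$ times the weight of her cut edges. So the PSNE are the locally maximal cuts. $\square$

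## 6 SINGLETON STRATEGIES

The proof of Theorem 11 adds a private constant to a strategy, so only differences of costs matter there. In a singleton game, the absolute levels of the costs must also fit together around the cycle. We control these levels using one well-behaved function in the language.

**Definition 13.** *A function $f\in\mathcal C$ is monotone if all its encounters have $u,v\ge0$, or all have $u,v\le0$. It is responsive if for all $d,e,e'\in D$ there is an $x\in L$ with*
$$f(x+e+e'+d)\ne f(x+e+e').$$

If $0\notin D$, any function that is strictly increasing in every coordinate, or strictly decreasing in every coordinate, has both properties. The other functions in $\mathcal C$ remain arbitrary.

**Theorem 14.** *Suppose $\mathcal C$ contains a responsive monotone function. The following are equivalent.*

1. *Every singleton $\Gamma$-game has a PSNE.*
2. *Every singleton $\Gamma$-game has the FIP.*
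3. *Every matroid $\Gamma$-game has a PSNE.*
4. *$D$ satisfies INC, DEC, or POT.*

*If they fail, deciding whether a singleton $\Gamma$-game has a PSNE is NP-hard.*

By Theorem 8, statement 4 implies statements 2 and 3, each of which implies statement 1. The hardness claim follows from Theorem 7. It remains to build a singleton game without a PSNE when INC, DEC, and POT all fail.

By Lemma 9, we may assume that no encounter is opposed. Let $f$ be the responsive monotone function. We assume for now that its effects are nonnegative. Call a step *rising* if $v>0$ and *falling* if $v<0$. Since $f$ is responsive, there is a rising step from every demand to every demand.

Our aim is a relay whose output interval contains its input interval. We first amplify small intervals, without controlling where the result lies. We then correct its position.

### MOVING INTERVALS

For nonempty bounded open intervals $I$ and $J$, write $(d,I)\leadsto(e,J)$ if there is a singleton relay from $(d,I)$ to $(e,J')$ for every compact interval $J'\subset J$. This remains true if we enlarge $I$ or shrink $J$. The relation is transitive: choose the second relay first, and note that the finitely many costs of its source lie in a compact subinterval of the middle interval.

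**Lemma 15.** *Consider a step from $d$ to $e$ with gain $g$, and let $y\in\mathbb R$ and $\ell>0$. If the step is rising, then*
$$(d,(y-\ell,y))\leadsto(e,(y-g\ell,y)).$$
*If it is falling, then*
$$(d,(y,y+\ell))\leadsto(e,(y,y+g\ell)).$$

*Proof.* Use the one-resource relay with cost $ac+b$, and put $t=a\,c(x+d+e)+b$. The source pays $t$ or $t-au$, and the target pays $t$ or $t-av$.

For a rising step, choose $a$ with $av$ slightly less than $g\ell$. Then $0\le au<\ell$. Choose $b$ so that $t$ is slightly less than $y$ and $t-au>y-\ell$. The source's costs lie in $(y-\ell,y)$, and the target's costs are as close as we wish to the ends of $(y-g\ell,y)$. The falling case is symmetric. $\square$

One consequence lets us change the demand of a source:

(A) For all $d,d'\in D$, every open $I$, and every $y\in I$, there is an open $I'\ni y$ with $(d,I)\leadsto(d',I')$.

To see this, apply a rising step from $d$ to $d'$ to a subinterval of $I$ whose upper end is sufficiently close above $y$.

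Now define
$$J(y,q,\ell)=\big(y+(q-1)\ell,\ y+q\ell\big).$$
Call a pair $(e,q)\in D\times\mathbb R$ *attainable* if $(d,I)\leadsto(e,J(y,q,\ell))$ for every $d\in D$, every open $I$, every $y\in I$, and every $\ell>0$. If $0<q<1$, these intervals cover the real line as $\ell$ grows, so this is the case we want.

By Lemma 15, if $(d,q)$ is attainable, then a step from $d$ to $e$ with gain $g$ makes the following pair attainable:
$$\Big(e,\ \frac qg\Big)\ \text{ if the step is rising},\qquad\Big(e,\ 1-\frac{1-q}{g}\Big)\ \text{ if it is falling}.\tag{1}$$

**Lemma 16.** *Some pair is attainable.*

*Proof.* Since POT fails, Lemma 10 gives a closed walk at some demand $d^*$ with gain $\gamma>1$. Apply Lemma 15 along it. An interval of length $\ell$ becomes an interval of length $\gamma\ell$, and its upper end moves by $\sigma\ell$, where $\sigma$ depends only on the walk. For $q=\sigma/(\gamma-1)$, this says
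$$(d^*,J(y,q,\ell))\leadsto(d^*,J(y,q,\gamma\ell)).$$
Given $y\in I$ and $\ell>0$, the interval $J(y,q,\gamma^{-n}\ell)$ lies inside $I$ for large $n$. Following the walk $n$ times gives $(d^*,I)\leadsto(d^*,J(y,q,\ell))$. By (A), the source may have any demand. $\square$

### SPLITTING AND MERGING

The value of $q$ in Lemma 16 may lie outside $(0,1)$. The next lemma moves it toward $0$. When walks of rising steps cannot do this, we duplicate a bit while its interval is tiny, amplify both copies, and let them act together on one resource.

**Lemma 17.** *Suppose $(d,q)$ is attainable. For every $e\in D$ and $\varepsilon>0$, there is an attainable pair $(e,q')$ with $|q'|<\varepsilon$. If $q>0$, we can take $q'>0$.*

*Proof.* Rising steps connect all demands, and by (1) they multiply $q$ by positive constants. So it suffices to find one demand $d^*$ and one $\beta>1$ such that $(d^*,q/\beta)$ is attainable whenever $(d^*,q)$ is.

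Apply Lemma 10 to the encounters with $u,v\ge0$. If some closed walk of rising steps has gain $\beta>1$, we are done by (1). Otherwise, there are weights $\nu_d>0$ with $\nu_du=\nu_ev$ on all these encounters. Since DEC fails and no encounter is opposed, one of them has $u\ne v$. Hence there are demands, which we now call $d$ and $e$, with $\nu_d<\nu_e$.

By responsiveness, choose $x$ with $f(x+2d+e)>f(x+2d)$. Write $F_{ij}=f(x+id+je)$. The encounters $(f,x,d,e)$ and $(f,x+d,d,e)$ give
$$\nu_d(F_{11}-F_{10})=\nu_e(F_{11}-F_{01}),\qquad\nu_d(F_{21}-F_{20})=\nu_e(F_{21}-F_{11}).\tag{2}$$
Since $F_{21}>F_{20}$ and $\nu_d<\nu_e$, the second identity implies
$$F_{20}<F_{11}<F_{21}.$$
Put $g_0=(F_{21}-F_{01})/(F_{21}-F_{10})$. The first identity gives
$$\nu_e(F_{21}-F_{01})-\nu_d(F_{21}-F_{10})=(\nu_e-\nu_d)(F_{21}-F_{11})>0.$$
Hence $\beta:=g_0\nu_e/\nu_d>1$.

We claim that if $(d,q)$ is attainable, then so is $(e,q/g_0)$. Fix $y\in I$, $\ell>0$, and a compact interval $J^*\subset J(y,q/g_0,g_0\ell)$. By (A), we may assume that the source has demand $e$. The relay has three parts.

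*Split.* The source's outlet has cost function $f$ and background $x$. It is also the inlet of two players with demand $d$, the *splitters*. Whatever the other splitter does, a splitter pays at most $F_{20}$ there if the source is absent, and at least $F_{11}$ if she is present. Rescale the resource so that all costs of the source lie in $I$, and so that $y$ lies strictly between the images of $F_{20}$ and $F_{11}$. Let $I'\ni y$ be an open interval whose closure lies strictly between these images.

*Merge.* The target has demand $e$, and her inlet is a second resource with cost function $f$ and background $x$. It is also the outlet of two players with demand $d$, the *mergers*. A merger's cost there always lies in $[F_{10},F_{21}]$. The target pays $F_{01}$ if neither merger is present and $F_{21}$ if both are. These two ranges have the same upper end, and the ratio of their lengths is $g_0$. As in Lemma 15, we can rescale so that the mergers' costs lie in a compact interval $J'\subset J(y,q,\ell)$, while the target's two costs lie strictly on either side of $J^*$.

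*Amplify.* Since $(d,q)$ is attainable, there is a relay from $(d,I')$ to $(d,J')$. Join each splitter to one merger by a separate copy of it.

The state of the source forces both splitters to make the same choice, whatever anyone else does. This determines the same internal equilibrium in both copies. It then forces both mergers to make the same choice, whatever the target does. Changing the state of the source reverses the choices of the splitters and of the mergers. We have built a relay from $(e,I)$ to $(e,J^*)$, which proves the claim.

Finally, by (2), the reversal of $(f,x+d,d,e)$ is a rising step from $e$ to $d$ with gain $\nu_e/\nu_d$. By (1), it takes $(e,q/g_0)$ to $(d,q/\beta)$. So $d^*=d$ works. $\square$

*Proof of Theorem 14.* Since INC fails and no encounter is opposed, some encounter has $u,v\le0$ and $u\ne v$. After reversal, $|v|>|u|$, so there is a falling step with gain $g>1$.

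By Lemmas 16 and 17, the sender of this step has attainable pairs with $q$ arbitrarily close to $0$. For such $q$, we have $1-(1-q)/g>0$. By (1), some pair with positive second coordinate is attainable. Applying Lemma 17 again gives an attainable pair $(d,q)$ with $0<q<1$.

Fix $I=(0,1)$. There is now a relay from $(d,I)$ to $(d,J)$ for every compact interval $J$. There is also a negative relay $\omega$ from $d$ to $d$, consisting of a rising step, a falling step, and a rising step. Rescale $\omega$ so that it goes from $(d,I')$ to $(d,I)$ for some bounded $I'$. Choose $J\supseteq I\cup I'$ and a relay $\rho$ from $(d,I)$ to $(d,J)$.

Either $\rho$, or $\rho$ followed by $\omega$, is a negative relay from $(d,I)$ to $(d,I)$. Join three copies of it in a ring, identifying each target with the next source. In a PSNE, each of the three junctions would use her outlet exactly when her predecessor does not. This is impossible.

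If the effects of $f$ are nonpositive, reflect all intervals and inequalities between costs in the argument above. This exchanges rising with falling, INC with DEC, and $q$ with $1-q$. The signs of relays were used only in the construction of $\omega$, and a single falling step from $d$ to $d$ now serves as $\omega$. $\square$

For the example in the introduction, take $D=\{1,2\}$ and the encounter of $1$ with $2$ at background $0$. The cost $x$ has $(u,v)=(2,1)$, and the cost $1/x$ has $(u,v)=(-2/3,-1/6)$. The first violates DEC, the second violates INC, and their ratios differ, so POT fails.

Some hypothesis is needed in Theorem 14. Let $D=\{(1,0),(0,1)\}$ and $\mathcal C=\{x_1,-x_1\}$. Then $D$ satisfies none of the three conditions. However, each demand is a block satisfying POT, so every game has a PSNE.

### CONTINUOUS COSTS

For continuous costs and arbitrary positive demands, we can remove the hypothesis and list the cost functions explicitly. For vectors, $<$ denotes strict inequality in every coordinate.

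**Theorem 18.** *Let $D=\mathbb R^k_{>0}$, and let $\mathcal C$ be a set of continuous functions on $\mathbb R^k_{>0}$. Every singleton $\Gamma$-game has a PSNE if and only if one of the following holds.*

1. *All functions in $\mathcal C$ are nondecreasing.*
2. *All are nonincreasing.*
3. *For some common $z\ge0$, all have the form $a_c\,(z\cdot x)+b_c$.*
4. *For some common $z$ with $z\ge0$ or $z\le0$, all have the form $a_c\exp(z\cdot x)+b_c$.*

*Here $a_c$ and $b_c$ are arbitrary reals. In these cases every matroid $\Gamma$-game has a PSNE. Otherwise, deciding existence is NP-hard for singleton $\Gamma$-games.*

*Proof.* Cases 1 and 2 give INC and DEC. For $z\ne0$, cases 3 and 4 give POT with $\lambda_d=z\cdot d$ and $\lambda_d=|1-\exp(-z\cdot d)|$, respectively. For $z=0$, they fall under case 1. By Theorems 7 and 8, only necessity remains. Suppose every singleton $\Gamma$-game has a PSNE.

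*Every function is monotone.* This step parallels the monotonicity lemma of Harks and Klimm [2012]. Suppose $y_1<y_2<y_3$ and $c(y_2)>\max\{c(y_1),c(y_3)\}$. On the segment from $y_2$ to $y_3$, let $w$ be the last point with $c(w)=c(y_2)$, and let $T$ lie slightly beyond it. Then $c(y_1)<c(T)<c(w)$. Put $d=T-w$, $e=T-y_1$, and $x=y_1-d>0$. The encounter $(c,x,d,e)$ is opposed, contrary to Lemma 9. The inequality $c(y_2)<\min\{c(y_1),c(y_3)\}$ is excluded in the same way.

It follows that if $y<y'$ and $c(y)<c(y')$, then $c(Y)<c(Z)$ for all $Y<y$ and $Z>y'$. The analogous statement holds for a strict decrease. Taking $Y$ small and $Z$ large shows that both cannot occur. By continuity, $c$ is nondecreasing or nonincreasing.

*POT holds for small demands.* Suppose cases 1 and 2 fail. Then $\mathcal C$ contains a nonconstant nondecreasing function $f$ and a nonconstant nonincreasing function $\tilde f$.

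The function $f$ is nonconstant on the diagonal. Choose a value that it takes there, other than its infimum, and let $T^*=(\tau,\dots,\tau)$ be the first diagonal point with that value. Then $f(T^*-d)<f(T^*)$ whenever $0<d<T^*$.

Restrict the demands to $D'=(0,\tau/3)^k$. This does not change the set of loads. The function $f$ is responsive for $D'$, as $x=T^*-d-e-e'$ shows. If $D'$ satisfied INC, then $\tilde f(x+d)=\tilde f(x+e)$ for all loads $x$ and all $d,e\in D'$. So $\tilde f$ would be locally constant, hence constant. The function $f$ excludes DEC in the same way. By Theorem 14, $D'$ satisfies POT with some weights $\lambda$.

*Solving POT.* For $c\in\mathcal C$ and $T>0$, the quotient
$$\psi_c(T)=\frac{c(T)-c(T-d)}{\lambda_d}\tag{3}$$
is the same for all $d\in D'$ with $d<T$. Indeed, POT lets us compare any two choices with a sufficiently small third one. Taking $c=f$ and $T=T^*$ shows that $\psi_f(T^*)>0$, that $\lambda$ is continuous, and that $\lambda_d\to0$ as $d\to0$.

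For $d,e,d+e\in D'$ with $d+e<T$, telescoping (3) gives
$$\lambda_{d+e}\,\psi_c(T)=\lambda_d\,\psi_c(T)+\lambda_e\,\psi_c(T-d).\tag{4}$$
With $\chi(d)=\psi_f(T^*-d)/\psi_f(T^*)$, we obtain $\lambda_{d+e}=\lambda_d+\chi(d)\lambda_e$. Exchanging $d$ and $e$ shows that $\kappa=(1-\chi(d))/\lambda_d$ is constant on $D'$. Hence $\chi$ is continuous, tends to $1$ at the origin, and satisfies $\chi(d+e)=\chi(d)\chi(e)$. By Cauchy's equation, $\chi(d)=\exp(-\zeta\cdot d)$ for some vector $\zeta$.

- If $\kappa=0$, then $\zeta=0$ and $\lambda$ is additive. So $\lambda_d=z\cdot d$ with $z\ge0$. Put $\phi(x)=z\cdot x$.
- If $\kappa\ne0$, then $\lambda_d=(1-\exp(-\zeta\cdot d))/\kappa$. Positivity forces $\zeta\ge0$ or $\zeta\le0$. Put $\phi(x)=\exp(\zeta\cdot x)/\kappa$.

In both cases, $\phi(T)-\phi(T-d)=\lambda_d\exp(\zeta\cdot T)$.

A function on $\mathbb R^k_{>0}$ that is invariant under all shifts by elements of $D'$ is constant. By (4), $\psi_c(T-d)=\chi(d)\psi_c(T)$, so $\psi_c(T)\exp(-\zeta\cdot T)$ is a constant $A_c$. By (3), $c-A_c\phi$ is then also constant. This gives case 3 or case 4. $\square$

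## 7 CONCLUSION

For every language of demands and rescalable costs, a PSNE is either guaranteed or NP-hard to detect, and this remains true for singleton games. With arbitrary strategies, a guarantee always comes from weighted potentials on the blocks. With singleton or matroid strategies, exactly two further families appear, provided that the language contains a responsive monotone function or consists of continuous costs on all positive demands. In these settings, whenever a PSNE is guaranteed in singleton games, every sequence of improving moves reaches one.

Two questions remain open. For discrete languages without a responsive monotone function, Theorem 7 gives the singleton dichotomy and Theorem 8 gives a sufficient condition, but we do not have an explicit criterion. Also, our constructions give different players different lists of resources. Parallel-link games in which every player can use every link may admit more cost functions.

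## References

Heiner Ackermann, Heiko Röglin, and Berthold Vöcking. Pure Nash equilibria in player-specific and weighted congestion games. *Theoretical Computer Science*, 410(17):1552–1563, 2009.

Ioannis Caragiannis, Angelo Fanelli, Nick Gravin, and Alexander Skopalik. Approximate pure Nash equilibria in weighted congestion games: Existence, efficient computation, and structure. *ACM Transactions on Economics and Computation*, 3(1), 2015.

George Christodoulou, Martin Gairing, Yiannis Giannakopoulos, Diogo Poças, and Clara Waldmann. Existence and complexity of approximate equilibria in weighted congestion games. *Mathematics of Operations Research*, 48(1):583–602, 2023.

Juliane Dunkel and Andreas S. Schulz. On the complexity of pure-strategy Nash equilibria in congestion and local-effect games. *Mathematics of Operations Research*, 33(4):851–868, 2008.

Eyal Even-Dar, Alex Kesselman, and Yishay Mansour. Convergence time to Nash equilibria. In *ICALP*, 2003.

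Dimitris Fotakis, Spyros Kontogiannis, Elias Koutsoupias, Marios Mavronicolas, and Paul Spirakis. The structure and complexity of Nash equilibria for a selfish routing game. In *ICALP*, 2002.

Dimitris Fotakis, Spyros Kontogiannis, and Paul Spirakis. Selfish unsplittable flows. *Theoretical Computer Science*, 348(2):226–239, 2005.

Ragavendran Gopalakrishnan, Jason R. Marden, and Adam Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Mathematics of Operations Research*, 39(4):1252–1296, 2014.

Tobias Harks and Max Klimm. On the existence of pure Nash equilibria in weighted congestion games. *Mathematics of Operations Research*, 37(3):419–436, 2012.

Sergiu Hart and Andreu Mas-Colell. Potential, value, and consistency. *Econometrica*, 57(3):589–614, 1989.

Harry B. Hunt III and Richard E. Stearns. The complexity of very simple Boolean formulas with applications. *SIAM Journal on Computing*, 19(1):44–70, 1990.

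Mohammad T. Irfan, Hau Chan, and Jared Soundy. Equilibrium computation in multidimensional congestion games: CSP and learning dynamics approaches. In *UAI*, 2024.

Max Klimm and Andreas Schütz. Equilibria in multiclass and multidimensional atomic congestion games. *Mathematics of Operations Research*, 47(4):2743–2764, 2022.

Lavy Libman and Ariel Orda. Atomic resource sharing in noncooperative networks. In *INFOCOM*, 1997.

Dov Monderer and Lloyd S. Shapley. Potential games. *Games and Economic Behavior*, 14(1):124–143, 1996.

Robert W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2(1):65–67, 1973.

Ola Rozenfeld and Moshe Tennenholtz. Strong and correlated strong equilibria in monotone congestion games. In *WINE*, 2006.

Thomas J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.

Alejandro A. Schäffer and Mihalis Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20(1):56–87, 1991.

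Grigorii Siialov, Alex Suzdaltsev, and Iakov Zhukov. Congestion games with resource-dependent weights and weight-scaled payoff functions. arXiv:2612.37137, 2026.

Alexander Skopalik and Berthold Vöcking. Inapproximability of pure Nash equilibria. In *STOC*, 2008.

Kenjiro Takazawa. Pure Nash equilibria in weighted congestion games with complementarities and beyond. arXiv:2401.03861, 2024.
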